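\documentclass[11pt]{scrartcl}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{lmodern,amsmath,amssymb,amsthm,hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{definition}[thm]{Definition}
\newtheorem{property}[thm]{Property}
\newcommand{\Oh}{\mathcal{O}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\lo}{\underline{p}}
\newcommand{\hi}{\overline{p}}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\poly}{poly}

\title{Implicitly listing all minimum cost flows, and all optima of bounded totally unimodular integer programs, with constant delay}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The \emph{all optimal integer flow (AOF)} problem asks for all $F$ integer minimum cost flows of a network with $n$ nodes, $m$ arcs and finite integer capacities. Given one optimal flow and optimal reduced costs, K\"onen, Schmidt and Spisla solve it in $\Oh(F(m+n))$ time. We reduce this to $\Oh(F+m+n)$.
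We then show that constant time per solution does not require a network. For every totally unimodular $n\times m$ matrix $A$ and finite integer vectors $b,l,u$, the $F$ optimal integer solutions of $\min\{c^Tx: Ax=b,\ l\le x\le u\}$ can be listed in $\Oh(F)+\poly(n+m)$ time. They can also be listed with constant worst-case delay, in polynomial space, after polynomial preprocessing.
The algorithms are deterministic, and arithmetic has unit cost. The output is implicit, which is unavoidable for such bounds. Each solution is a pointer into a straight-line program and can be written out in $\Oh(m)$ time on request. Its values under any fixed number of linear functions, given in advance, are reported explicitly at no extra asymptotic cost.
\end{abstract}

\section{Introduction}

Consider a directed graph with $n$ nodes and $m$ arcs, with arc costs, finite integer capacities and integer node balances. It often has many integer flows of minimum cost, and a user whose preferences are only partly captured by the costs will want to compare them. The \emph{all optimal integer flow (AOF)} problem asks for all of these flows. Their number is denoted by $F$. The same question arises for every integer program with a totally unimodular matrix. Besides flows, this class contains the dual flow problems, the ideals of a partial order, and programs that are neither primal nor dual network problems.

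Hamacher's ranking method~\cite{Hamacher} solves the AOF problem with $\Oh(m)$ shortest path computations per flow. K\"onen, Schmidt and Spisla~\cite[Theorem~4.3]{KSS} replace these by a depth-first search. Once an optimal flow and optimal reduced costs are known, they need $\Oh(F(m+n))$ time. We know of no better bound for arbitrary capacities.

More is known in special cases. Uno~\cite{Uno01} lists the perfect matchings of a bipartite graph in $\Oh(\log n)$ amortized time each, and Fink~\cite{Fink} achieves constant amortized time by representing them in a circuit. Brenner and Fink~\cite{BF} list the ideals of a partial order in constant time each, and even as a Gray code. For arbitrary totally unimodular matrices, the methods known to us solve linear programs for every solution. For $0/1$-polytopes, the latest of these needs the time of $\Oh(1)$ linear programs per vertex on average~\cite{FHMMM}, improving on~\cite{MM}.

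We prove three results. All are deterministic and count arithmetic at unit cost.
\begin{itemize}
\item With the same input as in~\cite{KSS}, the AOF problem is solved in $\Oh(F+m+n)$ time (Theorem~\ref{thm:flow}).
\item The $F$ optimal solutions of an integer program with a totally unimodular $n\times m$ matrix and finite bounds are listed in $\Oh(F)+\poly(n+m)$ time (Theorem~\ref{thm:tu}). The constant in $\Oh(F)$ is absolute.
\item For all these programs, the delay can be made constant in the worst case, with polynomial preprocessing and polynomial space (Theorem~\ref{thm:delay}).
\end{itemize}

Such bounds need a convention about the output. A directed cycle with zero costs and capacities $U$ has $U+1$ optimal circulations, and any two of them differ on every arc. Even printing only the changed entries therefore takes $\Omega(Fm)$ time. As Fink does, we output each solution as a pointer into a shared structure (Definition~\ref{def:listing}). A solution can be written out in $\Oh(m)$ time on request, and $k$ secondary linear criteria are evaluated explicitly in $\Oh(k)$ time per solution. Writing out every solution recovers the bound of~\cite{KSS} and extends it, up to an additive polynomial, to all totally unimodular matrices.

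The improvement for flows rests on a splitting lemma: a flow polytope of dimension $d$ can be partitioned in $\Oh(d)$ time so that the dimensions of the parts, each increased by two, add up to at least $19d/18$. For general matrices we use Seymour's decomposition~\cite{Seymour}. Here one solution of a piece may determine many attached pieces uniquely, and there is no time to visit them. We show that this happens only on faces of a polygon, where the attached pieces act as affine maps and can be handled in bulk.

Several tools come from earlier work. Reducing a subproblem before splitting it is Uno's trimming and balancing~\cite{Uno01}. Paying for a split by the growth of the subproblems follows~\cite{Uno14,Fink}, and the treatment of graphic pieces adapts the branching along a chain from~\cite{BF}. Our form of the decomposition draws on~\cite{DG,DK,AF}. The expansion of a circuit of unions and products is standard; see~\cite{ABJM,Fink}. So is the use of buffering to bound the delay; see~\cite{Uno03}, and~\cite{BFW} for a general reduction from enumeration to listing.

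Section~\ref{sec:prelim} fixes the notation. Section~\ref{sec:split} proves the splitting lemma, and Section~\ref{sec:aof} derives the AOF algorithm. Section~\ref{sec:tu} treats totally unimodular matrices, and Section~\ref{sec:delay} bounds the delay and the space. The appendix derives the decomposition that we use.

\section{Minimum cost flows and listings}\label{sec:prelim}

For network flows we refer to~\cite{AMO}, and for polyhedra to~\cite{Schrijver}. Arithmetic operations, comparisons and memory accesses take unit time. The dimension of a finite set is that of its affine hull.

\begin{definition}\label{def:listing}
A \emph{straight-line program} is a sequence of \emph{lines}, each denoting a vector in $\Z^m$. A line is zero, a unit vector, or $\alpha g+\beta h$ for earlier lines $g,h$ and integers $\alpha,\beta$. A \emph{listing} of a finite set $X\subseteq\Z^m$ consists of
\begin{itemize}
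\item a straight-line program,
\item for each $x\in X$ exactly one \emph{handle}, which points to a line denoting $x$, and
\item auxiliary data with which $x$ can be written out from its handle in $\Oh(m)$ time.
\end{itemize}
\end{definition}

One pass over the lines evaluates a linear function on all of them. So if a listing is built in time $T$, the values of $k$ linear functions on all its members are obtained in $\Oh(kT)$ time.

Let $f$ be an optimal integer flow, and let the reduced costs come from an optimal node potential. The optimal flows are the feasible flows that agree with $f$ on all arcs of non-zero reduced cost~\cite[Lemma~3.2]{KSS}. After deleting these arcs and subtracting $f$, it remains to list circulations.

Accordingly, a \emph{network} $G$ is from now on a directed multigraph, possibly with loops, with integer bounds $l_a\le0\le u_a$ and $l_a<u_a$. Arcs with equal bounds are always deleted. Let $X(G)$ be the set of integer circulations within the bounds.

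An arc $a=(i,j)$ gives the \emph{dart} $(i,j)$ if $u_a>0$ and the dart $(j,i)$ if $l_a<0$. It is \emph{one-way} or \emph{two-way} according to its number of darts. Paths, reachability and strong components refer to darts, that is, to the residual graph of the zero flow. As in~\cite{KSS}, a directed cycle is \emph{proper} if it does not use both darts of an arc. A proper cycle can be found in linear time if one exists. First look for a cycle of two-way arcs. If there is none, contract these arcs and look for any directed cycle.

\begin{property}\label{prop:dim}
Let $G^\circ$ consist of the arcs of $G$ that lie inside strong components. Then $\dim X(G)$ is the cyclomatic number of $G^\circ$. An arc is non-constant on $X(G)$ if and only if it belongs to $G^\circ$ and is not a bridge of $G^\circ$.
\end{property}

Indeed, all arcs outside $G^\circ$ carry zero flow. A small multiple of a sum of cycles covering the one-way arcs of $G^\circ$ satisfies all bounds of $G^\circ$ strictly, and the circulation polytope is integral.

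To \emph{reduce} $G$, we delete constant arcs and isolated nodes, and suppress every node of degree two that has no loop. Suppressing a node replaces its two arcs, whose values agree up to sign, by one arc that obeys both pairs of bounds. This takes linear time. A reduced network of dimension $d$ has at most $3d$ arcs, since each component is a single loop or has minimum degree at least three.

Finally, suppose that we tighten some bounds, and that a known solution violates the new bounds by $\Oh(1)$ units in total. Then $\Oh(1)$ searches for augmenting cycles find a new solution or show that there is none. Moving the origin to the new solution gives a network again.

\section{Getting from one set of flows to several smaller ones}\label{sec:split}

We measure the progress made by a partition as follows. Empty parts are always discarded.

\begin{definition}
The \emph{gain} of a partition $\Pi$ of a finite set $X$ is
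\[\sum_{Y\in\Pi}(\dim Y+2)-(\dim X+2).\]
\end{definition}

\begin{property}\label{prop:gain}
The gain of $\Pi$ is at least $|\Pi|-1$. If a part is partitioned further, the gains add. Hence, if $X$ is partitioned recursively into singletons, all gains together are less than $2|X|$.
\end{property}

The first claim holds because affine bases of the parts together span the affine hull of $X$. The others are immediate.

We first study flows of value one. A \emph{unit network} $N$ is a network with nodes $s,t$ such that every node is reachable from $s$ and reaches $t$. For a unit network, $X(N)$ denotes the set of integer $s$-$t$ flows of value one. Let $\Delta$ be the acyclic multigraph obtained by contracting the strong components, with arcs directed as their darts. Every member of $X(N)$ induces an $s$-$t$ path in $\Delta$, and every such path is induced. Put
\[\kappa=1+\sum_{v\in\Delta,\ v\ne t}(\deg^+(v)-1).\]
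The $s$-$t$ paths of $\Delta$ have dimension $\kappa-1$, the cyclomatic number of $\Delta$. Thus $\dim X(N)\ge\kappa-1$.

Assume $\kappa\ge2$. Let $S$ be the set of nodes of $\Delta$ that are reached from $s$ by exactly one path. Then $S$ induces an out-tree, no arc enters $S$, and $t\notin S$. Let $K$ be the set of arcs leaving $S$. Every $s$-$t$ path uses exactly one arc of $K$, and
\[\kappa=|K|+\rho,\qquad\text{where }\rho=\sum_{v\notin S,\ v\neq t}(\deg^+(v)-1).\]

In the next three lemmas, a \emph{part} is a subset of $X(N)$ defined by tightening bounds. In each case a simple $s$-$t$ path violates the new bounds by $\Oh(1)$ units, so a member of the part can be found in linear time.

\begin{lem}\label{lem:colour}
If $\kappa\ge2$, then in linear time $X(N)$ can be divided into two parts whose dimensions sum to at least $\kappa+\rho-2$.
\end{lem}
\begin{proof}
Each source of $\Delta-S$ is entered by at least two arcs of $K$, as it would otherwise lie in $S$. For each such source, colour one of these arcs red. Colour the rest of $K$ blue, and divide the flows according to the colour they use. Every node outside $S$ is reachable through either colour. Contract $S$ and keep only the $k$ arcs of one colour. The resulting $s$-$t$ paths have dimension $k-1+\rho$, and they form a projection of the part. So the two dimensions sum to at least $|K|-2+2\rho$.
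\end{proof}

\begin{lem}\label{lem:centroid}
If $\kappa\ge2$, then in linear time we can either
\begin{itemize}
\item[(a)] divide $X(N)$ into two parts whose dimensions sum to at least $7\kappa/6-2$, or
\item[(b)] find a unit network $N'$ without proper cycles such that $X(N')$ equals $X(N)$, up to a translation and constant arcs.
\end{itemize}
\end{lem}
\begin{proof}
If $\rho\ge\kappa/6$, apply Lemma~\ref{lem:colour}. So let $|K|>5\kappa/6$. Call the nodes of $N$ in the components of $S$ the \emph{left side}, and the other nodes the \emph{right side}. The only arcs between the sides are the one-way arcs of $K$.

Take a spanning out-tree of the left side with root $s$. Choose a node $r$ such that each component of the tree minus $r$ contains the tails of at most $|K|/2$ arcs of $K$. Subtract the tree path from $s$ to $r$ from all flows and bounds. This makes $r$ the source and provides the reverse darts of that path. The same tree is therefore now an out-tree with root $r$. Each of its arcs lies on the tree paths to at most half of the arcs of $K$. Treat the right side symmetrically, obtaining a new sink $r'$.

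Suppose there is now no proper cycle. By flow decomposition, every flow is a simple $r$-$r'$ path. Deleting the nodes that are not reachable from $r$ or do not reach $r'$ gives (b).

Otherwise let $C$ be a proper cycle. It uses no arc of $K$, and by symmetry we may assume that it lies on the left side. Let $Q$ be a shortest path from $r$ to $C$, and let $e$ be the dart of $C$ that leaves the last node of $Q$. Write $x_e$ for the flow in the direction of $e$. We divide the flows into those with $x_e\le0$ and those with $x_e\ge1$.

The tree paths show that at least $|K|/2$ arcs of $K$ are used by flows of the first part. We claim that every $k\in K$ is used by a flow of the second part. Take a simple $r$-$r'$ path through $k$. Let $w$ be its last node on $Q\cup C$, and let $Q'$ be its segment from $w$ to $r'$.
\begin{itemize}
\item If $w$ lies on $Q$, follow $Q$ to $w$ and then follow $Q'$. This path shares no arc with $C$, so we may add $C$ to it.
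\item Otherwise follow $Q$, then $C$ as far as $w$, and then $Q'$.
\end{itemize}
In both cases $x_e=1$. Projecting onto $K$ shows that the two dimensions sum to at least $(|K|/2-1)+(|K|-1)\ge5\kappa/4-2$, which gives (a).
\end{proof}

If the flows form a simplex, no division into two parts has large gain. In this situation we split off many flows at once.

\begin{definition}
A \emph{fan} is a set of flows with two linear orders and the following property. For every node there is one of the two orders in which each arc at that node takes one value on some interval and one value outside it. A fan is given by its orders, intervals and values.
\end{definition}

\begin{lem}\label{lem:fan}
Let $N$ have no proper cycle, and let $\kappa\ge2$. Then $\dim X(N)=\kappa-1$. In linear time we can divide $X(N)$ either into two parts whose dimensions sum to at least $7\kappa/6-2$, or into a fan of at least $\kappa/2$ flows and one possibly empty part.
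\end{lem}
\begin{proof}
Every strong component is a tree of two-way arcs. So a flow is an affine function of the path that it induces in $\Delta$, which gives the dimension.

Let $\bar S$ and $\bar\rho$ be defined like $S$ and $\rho$, with all directions reversed. If $\rho$ or $\bar\rho$ is at least $\kappa/6$, apply Lemma~\ref{lem:colour} to $N$ or to its reverse. Otherwise let $K^*$ consist of the arcs of $K$ with head in $\bar S$. The head $v$ of an arc of $K$ has $\deg^-(v)\ge2$, hence $\deg^-(v)\le2(\deg^-(v)-1)$. It follows that
\[|K^*|\ge|K|-2\bar\rho\ge\kappa/2.\]
Each arc of $K^*$ is used by exactly one flow, which is a simple path. The flows that avoid $K^*$ form the remaining part.

Every node of the left side is reached from $s$ by only one simple path. So the initial segments of the paths through $K^*$ form an out-tree, whose leaves we take to be the arcs of $K^*$. Likewise, their final segments form an in-tree. Order $K^*$ by a depth-first search of each tree. An arc at a left node is then used by a possibly empty interval of the first order, and an arc at a right node by such an interval of the second.
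\end{proof}

\begin{lem}[Splitting lemma]\label{lem:split}
Let $G$ be a reduced network with $d=\dim X(G)\ge1$. In $\Oh(d)$ time we can find a partition of $X(G)$ with gain at least $d/18$. It consists of at most five parts, each given by tightened bounds and a member, and possibly the singletons of a fan.
\end{lem}
\begin{proof}
Choose an arc $e$ in a connected component of least cyclomatic number. After reversing $e$ if necessary, some circulation has $x_e=1$. Divide $X(G)$ according to $x_e\le-1$, $x_e\in\{0,1\}$ and $x_e\ge2$. The middle part $X'$ has dimension $d$, because its polytope is integral and contains a relatively open subset of the original polytope. By Property~\ref{prop:gain}, it suffices to obtain the gain within $X'$.

For $i=0,1$, let $X_i$ be the subset with $x_e=i$, and let $d_i$ be its dimension. The partition $\{X_0,X_1\}$ suffices in three cases.
\begin{itemize}
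\item If $d\le18$, its gain is at least $1$.
\item If $G$ is disconnected, let the component of $e$ have dimension $d'\le d/2$. Then $d_0+d_1\ge(d'-1)+2(d-d')$, so the gain is at least $d/2$.
\item If $d_0,d_1\ge2d/3$, the gain is at least $d/3$.
\end{itemize}

In the remaining case we may assume $d_0<2d/3$. Otherwise, move the origin to a member of $X_1$ and reverse $e$. The network of $X'$ is connected and has no constant arc, so it is strongly connected. Deleting $e=(t,s)$ leaves a unit network $N$ with $X(N)=X_1$. By Property~\ref{prop:dim}, its parameter is $\kappa=d-d_0>d/3>6$.

Apply Lemma~\ref{lem:centroid}. In case (a), the two parts together with $X_0$ have gain at least
\[(d_0+7\kappa/6-2+6)-(d+2)>\kappa/6.\]
In case (b), the parameter of $N'$ is $\kappa'=d_1+1\ge\kappa$, and we apply Lemma~\ref{lem:fan} to $N'$. If it yields two parts, this partition of $X_1$ has gain at least $\kappa'/6+1$. If it yields a fan, the gain is at least $\kappa'/2-1\ge\kappa/6$. Since $\kappa/6>d/18$, the lemma follows.
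\end{proof}

\section{The All Optimal Integer Flow Algorithm}\label{sec:aof}

A call of the algorithm receives a reduced network $G$, a line $h$, and a line $g_a$ for every arc. It is responsible for the original flows $h+\sum_ax_ag_a$ with $x\in X(G)$. Before the first reduction, $h$ denotes $f$ and the $g_a$ are unit vectors.

\medskip
\noindent\textbf{Algorithm 1: ListFlows$(G,h,g)$}
\begin{enumerate}
\item If $G$ has no arc, report $h$ and return.
\item Compute the partition of Lemma~\ref{lem:split}.
\item If there is a fan, create and report a line for each of its flows.
\item For each other part, with known member $x^0$, work on a copy of the data as follows. Move the origin to $x^0$ and add $\sum_ax^0_ag_a$ to $h$. Reduce the network, replacing $g_a$ and $g_b$ by $g_a\pm g_b$ when two arcs are merged. Call ListFlows on the result.
\end{enumerate}

Step 3 uses prefix sums: to add a line on an interval, add it at the first position and subtract it after the last.

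\begin{property}\label{prop:interval}
Given $q$ positions and $J$ pairs of an interval and a line, we can form for all positions the sum of the lines whose intervals contain the position, in $\Oh(q+J)$ time in total.
\end{property}

The next lemma provides the auxiliary data for writing out a solution. We shall use it again in Section~\ref{sec:tu}.

\begin{lem}\label{lem:decode}
Consider a recursion tree in which an inner node $v$ has $\Oh(d_v)$ variables, where $1\le d_v\le\beta$, and a leaf has none. Suppose that on each child, every variable of $v$ is a constant, or a constant plus or minus one variable of the child. Suppose also that this substitution can be produced in $\Oh(d_v)$ time. Then after $\Oh(\beta+\sum_vd_v)$ time and a traversal of the tree, the values of the root variables at any given leaf can be computed in $\Oh(\beta)$ time.
\end{lem}
\begin{proof}
Give each inner node $v$ the weight $d_v$. Working upwards, mark $v$ if it starts a downward path of so far unmarked nodes with weight at least $\beta$. These paths are disjoint, so at most $\sum_vd_v/\beta$ nodes are marked. Mark the root as well. From the parent of any node up to the nearest marked node, the weight is at most $2\beta$. Working downwards, store at each marked node the root variables in terms of its own variables. This takes $\Oh(\beta)$ time per marked node, and a query at a leaf is the same computation.
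\end{proof}

\begin{thm}\label{thm:flow}
Consider a minimum cost flow problem with finite integer capacities and integer balances. Given an optimal integer flow and the reduced costs of an optimal node potential, a listing of all $F$ optimal integer flows can be computed in $\Oh(F+m+n)$ time.
\end{thm}
\begin{proof}
Every call of Algorithm~1 partitions its set of flows into at least two non-empty sets. So every optimal flow is reported exactly once.

The first reduction takes $\Oh(m+n)$ time. A call of dimension $d\ge1$ takes $\Oh(d)$ time, by Lemma~\ref{lem:split} and by Property~\ref{prop:interval} applied to each order of the fan. Its gain is at least $d/18$. By Property~\ref{prop:gain}, the dimensions of all calls sum to less than $36F$. Finally, Lemma~\ref{lem:decode} with $\beta=m$ supplies the auxiliary data.
\end{proof}

\subsection{Remarks}
The reduced costs can be obtained from an optimal flow in $\Oh(mn)$ time. If one optimal flow is found in time $M$, the total is $\Oh(F+mn+M)$, compared with $\Oh(F(m+n)+mn+M)$ in~\cite{KSS}.

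\section{All optimal solutions of a totally unimodular program}\label{sec:tu}

Let $A$ be a totally unimodular $n\times m$ matrix, let $b,l,u$ be finite integer vectors, and let $c$ be rational. We list the optimal solutions of
\begin{equation}\label{eq:ip}
\min\{c^Tx: Ax=b,\ l\le x\le u,\ x\in\Z^m\}.
\end{equation}
We write $\poly$ for a polynomial in $n+m$. The linear programs below have totally unimodular matrices in suitable coordinates, so each is solved in $\poly$ time~\cite{Tardos}. We may assume $F\ge2$.

\subsection{The decomposition}

A finite set of non-zero vectors, each taken up to sign, is a \emph{unimodular system} if every basis of its span that it contains generates all its members over $\Z$. Subsets of such a system are unimodular. A \emph{triangle} consists of three members that sum to zero when suitably signed. A \emph{separator} is the empty set, a single member or a triangle.

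For a unimodular system $B$, a \emph{$B$-polytope} is a non-empty set of the form
\[\{y\in(\spn B)^*: l_r\le y(r)\le u_r\text{ for all }r\in B\}\]
with integer bounds. A point is \emph{integer} if all $y(r)$ are integers. All vertices are integer. \emph{Projecting} to a subset of $B$ means restricting $y$ to the span of that subset.

The optimal face of the linear relaxation of~\eqref{eq:ip} arises by fixing variables at their bounds. Compute an integer point $x^0$ of this face, and translate the face by $-x^0$ to a polytope $P$. The non-constant coordinates are linear forms on the linear hull of $P$. By total unimodularity, they form a unimodular system $R$. Thus $P$ is a full-dimensional $R$-polytope, and we need its integer points.

A system is \emph{graphic} if it consists of forms $p_w-p_v$, one for each edge of a connected graph, on node potentials with $p_0=0$. It is \emph{cographic} if it consists of the forms $x_a$ on the circulations of a directed multigraph. The appendix derives the following from Seymour's theorem.

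\begin{lem}\label{lem:tree}
In $\poly$ time we can find a rooted tree with a \emph{bag} $B_t$ and a separator $S_t\subseteq B_t$ for each node $t$, such that the following hold.
\begin{itemize}
\item[(i)] The union of the bags is a unimodular system that contains $R$ and has the same span. Moreover, $\sum_t|B_t|=\Oh(m)$.
\item[(ii)] The separator of the root is empty, and every other $S_t$ also lies in the bag of the parent. The span of the bags in the subtree of $t$ meets the span of the other bags exactly in $\spn S_t$.
\item[(iii)] We have $\rank B_t>\rank S_t$, and no two children of a node have the same triangle as their separator.
\item[(iv)] Each bag has at most ten members, or is graphic, or is cographic. In the last case, each of its triangles is the set of arcs at a node of degree three.
\end{itemize}
\end{lem}

For a separator $S$, the conditions $y(r)\in\Z$ with $r\in S$ subdivide $(\spn S)^*$ into \emph{cells}: integer points, unit segments and unit triangles. The only integer points of a cell are its vertices. Every $S$-polytope is a union of cells of its own dimension, and has at most six sides.

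\begin{lem}\label{lem:polygon}
Let $Q$ be a $B$-polytope, and let $\pi$ be the projection to a separator $S\subseteq B$. Call a face $\Phi$ of $\pi(Q)$ \emph{quiet} if $\pi$ is injective on $Q\cap\pi^{-1}(\Phi)$.
\begin{itemize}
\item[(a)] The set $\pi(Q)$ is an $S$-polytope, and each of its integer points has an integer preimage in $Q$.
\item[(b)] If a cell $\sigma\subseteq\pi(Q)$ lies in no quiet face, then some vertex of $\sigma$ has at least two integer preimages in $Q$.
\end{itemize}
\end{lem}
\begin{proof}
(a) The direction of an edge of $Q$ vanishes on $\rank B-1$ independent members of $B$. By unimodularity, it can be scaled to take only the values $0,\pm1$ on $B$. It then vanishes on a member of every triangle. So if $S$ is a triangle, each edge of $\pi(Q)$ lies on a line $y(r)=\text{const}$ with $r\in S$. As the vertices are integer, $\pi(Q)$ is an $S$-polytope. For smaller $S$ this is clear. The fibre over an integer point is a $B$-polytope, and so contains an integer point.

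(b) Let $\Phi$ be the least face containing $\sigma$. It is not quiet, so all fibres over its relative interior have positive dimension. The relative interior of $\sigma$ lies in that of $\Phi$. Hence the $B$-polytope $Q\cap\pi^{-1}(\sigma)$ has dimension greater than $\dim\sigma$, and so has more vertices than the simplex $\sigma$. All of them lie over vertices of $\sigma$.
\end{proof}

Give every member of every bag its exact range on $P$ as bounds. These bounds define polytopes for $B_t$, for $S_t$, and for the union of the bags in the subtree of $t$. Let $X_t$, $Z_t$ and $Y_t$ be their respective sets of integer points, and let $H_t$ be the polytope for $S_t$. Write $\pi_t$ for the projection to $S_t$.

By Lemma~\ref{lem:polygon}(a), $H_t=\pi_t(P)$, and every point of $Z_t$ extends to an integer point of $P$. By Lemma~\ref{lem:tree}(ii), points on the two sides of a tree edge that agree on its separator combine to a unique point. This has two consequences.
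\begin{itemize}
\item All three polytopes are projections of $P$, and the same holds for their sets of integer points. In particular, they are full-dimensional, and $\pi_t(X_t)=\pi_t(Y_t)=Z_t$.
\item A point of $Y_t$ is the same as a point $y\in X_t$ together with, for each child $\theta$ of $t$, a point of $Y_\theta$ above $\pi_\theta(y)$.
\end{itemize}

\subsection{Ports and records}

We call a child $\theta$ of $t$ a \emph{port} of $t$. Quiet faces of $H_\theta$ are taken with respect to the polytope of the whole subtree of $\theta$. By Lemma~\ref{lem:tree}(iii), $H_\theta$ itself is not quiet. So quiet faces are vertices or sides.

Let $n_\theta(z)$ be the number of points of $Y_\theta$ above $z\in Z_\theta$. The port \emph{fires} at $z$ if $z$ lies in no quiet face. By Lemma~\ref{lem:polygon}(b), this is equivalent to $n_\theta(z)\ge2$. It fires at $y\in X_t$ if it fires at $\pi_\theta(y)$, and it is \emph{alive} in a subset of $X_t$ if it fires at some point of that subset.

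\begin{property}\label{prop:alive}
Let $Y\subseteq X_t$ be the set of integer points of a $B$-polytope, where $B\supseteq B_t$ is unimodular with the same span. Then $\theta$ is alive in $Y$ if and only if $\pi_\theta(Y)$ is contained in no quiet face. This depends only on the affine hull of $\pi_\theta(Y)$.
\end{property}

Indeed, the projection of the polytope contains a cell with the same affine hull, and the vertices of that cell belong to $\pi_\theta(Y)$. Now apply Lemma~\ref{lem:polygon}(b).

Assign each non-constant coordinate $i$ of~\eqref{eq:ip} to one bag that contains its form $r_i$. The \emph{contribution} of a point $y$ of $X_t$ or $Y_t$ is $\sum_iy(r_i)e_i$, where $e_i$ is a unit vector and $i$ runs over the coordinates assigned to the bag or the subtree, respectively. If $\theta$ does not fire at $z$, let $\varphi_\theta(z)$ be the contribution of the unique point of $Y_\theta$ above $z$. The map $\varphi_\theta$ is affine on each quiet face. In $\poly$ time we compute all quiet faces and these maps, both explicitly and as at most two lines per face.

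A \emph{result} is a line together with a list of pairs $(\theta,z)$. Results are added by adding the lines and concatenating the lists. The result of port $\theta$ at $z$ is $(0,\{(\theta,z)\})$ if it fires, and $(\varphi_\theta(z),\emptyset)$ otherwise.

\begin{definition}
The \emph{record} of $y\in X_t$ is the sum of the contribution of $y$ and the results of all ports of $t$ at $y$. Let $a(y)$ be the length of its list, and let $W_t=\sum_{y\in X_t}(1+a(y))$.
\end{definition}

We want to compute all records of a bag in $\poly+\Oh(W_t)$ time. This does not allow us to inspect every port for every $y$. We therefore combine all ports that depend on a single variable.

A \emph{profile} is a function from the integers $\tau$ of an interval to results, stored as follows. Its results at the two ends are stored directly. At all interior integers it has the form
\[\bigl(h+\tau g,\ \{(\theta,z_\theta+\tau\delta_\theta):\theta\in\Theta\}\bigr)\]
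for two lines $g,h$ and a fixed set $\Theta$ of ports. Lists are stored as binary trees with shared subtrees, and each pointer carries a substitution $\tau\mapsto\pm\tau+\alpha$ or $\tau\mapsto\alpha$. Empty lists are never linked in, so a list is read in time linear in its length.

In constant time we can evaluate a profile, or substitute $\pm\tau+\alpha$ for its variable. We can also add two profiles on the intersection of their intervals in constant time: add the interior forms, and evaluate both profiles at the two new ends.

Suppose the argument of a port moves along a line of the subdivision into cells. The relative interior of the resulting chord of $H_\theta$ lies in the relative interior of a single face. So the port either fires at all interior points of the chord or is given there by one affine map. Thus its result is a profile, and this profile is built in constant time.

Property~\ref{prop:interval} extends to results. We treat the lines by prefix sums and attach each non-empty list to every position of its interval, at constant cost per attachment.

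\subsection{Listing the records of a bag}

\begin{lem}\label{lem:bag}
The records of all points of $X_t$ can be computed in $\poly+\Oh(W_t)$ time. Afterwards, each point can be recovered from its record in $\Oh(|B_t|)$ time.
\end{lem}

\begin{proof}
We treat the three kinds of bags separately. In each case a \emph{base result} holds everything that is constant on the current set of points. Initially it holds the ports with empty separator.

\medskip\noindent\textbf{Case 1: at most ten members.}
Give each member one profile for the coordinates and ports that depend only on that member. By Lemma~\ref{lem:tree}(iii), only $\Oh(1)$ ports remain. Choose a basis and fix its values one after another, finding each range by a linear program of constant size. By integrality, every partial choice extends to a point of $X_t$. So each point and its record take constant time.

\medskip\noindent\textbf{Case 2: a cographic bag.}
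Run Algorithm~1 with the base result in place of $h$ and a profile in place of each $g_a$. The profile of an arc initially holds its coordinates and the ports whose separator is that arc. Every other port is stored at its node of degree three, and there is at most one per node.

Moving the origin is a substitution. When a constant arc is deleted, its profile is evaluated and added to the base result. If a node carrying a port loses arcs, its degree becomes two or zero, since the remaining graph has no bridge. In the first case the port becomes a profile of one of the two remaining arcs. In the second case it is evaluated and added to the base result. When two arcs are merged, their profiles are added. Each of these steps takes constant time.

On a fan, the result of each arc and of each port stored at a node is constant on $\Oh(1)$ intervals of one of the two orders. We apply the extended Property~\ref{prop:interval}. A point $y$ of the fan receives at most $a(y)$ attachments. Apart from these attachments and the reading of the lists, a call of dimension $d$ still takes $\Oh(d)$ time. The proof of Theorem~\ref{thm:flow} now gives both claims.

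\medskip\noindent\textbf{Case 3: a graphic bag.}
We first describe the recursion, then the handling of the ports, and then bound the time.

\emph{Boxes.} Precompute $\gamma(v,w)=\max\{p_w-p_v:p\in X_t\}$ for all nodes $v,w$ of the graph. Then $X_t$ consists of the integer potentials with $p_0=0$ and $p_w-p_v\le\gamma(v,w)$ for all $v,w$. The numbers $\gamma$ satisfy the triangle inequality, and by full-dimensionality $\gamma(v,w)+\gamma(w,v)\ge1$ for $v\ne w$.

A call treats a \emph{box} $\{p\in X_t:\lo\le p\le\hi\}$, where $\lo,\hi\in X_t$. A node $v$ is \emph{free} if $\lo_v<\hi_v$, and \emph{fixed} otherwise. A call stores the bounds of its free nodes only. For distinct nodes, write $v\to w$ if $\lo_w-\lo_v=\gamma(v,w)$. This relation is transitive and acyclic. We keep the free nodes in an order in which $v\to w$ implies that $v$ precedes $w$. Raising any prefix of this order by one, starting from $\lo$, gives a point of the box. So the affine hull of the box allows all free nodes to vary independently, and its dimension $d$ is the number of free nodes.

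Bounds are tightened as follows.
\begin{itemize}
\item Imposing $p_v\le\alpha$, where $\alpha\ge\lo_v$, replaces $\hi_w$ by $\min\{\hi_w,\alpha+\gamma(v,w)\}$.
\item Imposing $p_v\ge\lo_v+1$ for a free node $v$ raises $\lo$ by one on $U(v)=\{v\}\cup\{w:w\to v\}$. We then move $U(v)$ behind the other nodes, keeping the order within both groups.
\end{itemize}
The new order is valid. Within each group the relation is unchanged, and no relation leads from the raised group to the other, since the old $\lo$ was feasible.

\emph{The partition.} Let $d\ge1$, and let $v_1$ be the first free node. The points with $p_{v_1}\ge\lo_{v_1}+2$, if there are any, form one child. The others form a box $Q$ with the same $\lo$ and the same free nodes. From now on $\hi$ refers to $Q$.

Call $w$ \emph{short} if $\hi_w=\lo_w+1$. Thus $v_1$ is short. As long as possible, let $v_{j+1}$ be the first short node with $v_j\to v_{j+1}$. One scan finds this \emph{chain} $v_1,\dots,v_q$. Raising $v_{j+1}$ forces raising $v_j$. So $Q$ is partitioned into non-empty boxes $Q_0,\dots,Q_q$, where in $Q_j$ exactly $v_1,\dots,v_j$ are raised among the chain nodes. These are the other children.

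In $Q_j$, the lower bound of $w$ is $\lo_w+1$ if $j\ge1$ and $w\in U(v_j)$, and is $\lo_w$ otherwise. Its upper bound is $\hi_w$ for $j=q$, and otherwise
\[\min\{\hi_w,\ \lo_{v_{j+1}}+\gamma(v_{j+1},w)\}\in\{\hi_w-1,\hi_w\}.\]
Both bounds are non-decreasing in $j$ and can be evaluated in constant time.

For a free node $w$ outside the chain, let $J(w)$ be the set of $j$ such that $w$ is free in $Q_j$. We claim that $|J(w)|\ge2$ and that $J(w)$ can be found in $\Oh(|J(w)|)$ time.
\begin{itemize}
\item Let $w$ be short. By monotonicity, $J(w)$ is an interval. Let $v_i$ be the last chain node before $w$. The order excludes $w\to v_i$ and $v_{i+1}\to w$, and the choice of the chain excludes $v_i\to w$. Hence $i-1,i\in J(w)$, and we scan outwards from there.
\item Let $w$ not be short. Then $0,q\in J(w)$. It is fixed in $Q_j$ only if its bounds there are $\lo_w+1=\hi_w-1$, and such $j$ form an interval. We scan inwards from both ends.
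\end{itemize}
In both cases, and also for chain nodes, the positions $0,\dots,q$ fall into at most three intervals, on each of which the node is free or has one fixed value.

The ordered lists of free nodes of the children are thus built in time linear in $d$ and their total length. The gain of the partition is at least
\[2(d-q)+2(q+1)-(d+2)=d.\]
By Property~\ref{prop:gain}, the dimensions of all calls sum to less than $2|X_t|$. So the work described so far is $\Oh(|X_t|)$, and Lemma~\ref{lem:decode} gives the claim on recovering points.

\emph{The ports.} A non-empty separator is an edge or a triangle of the graph, so its port depends on two or three nodes. A port with no free node is kept in the base result. A port with one free node is kept in a profile of that node. These profiles also hold the contribution of the bag, which is linear in $p$. A port with at least two free nodes is \emph{open}. Open ports are stored explicitly, with the values of their fixed nodes.

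To pass to $Q_0,\dots,Q_q$, we copy the profile of each node $w$ to the positions in $J(w)$. On each interval where a node is fixed, we evaluate its profile once and add the result to that interval. For an open port, the positions fall into $\Oh(1)$ intervals on which each of its nodes is free or has one fixed value. On each such interval we proceed as follows.
\begin{itemize}
\item If at least two of its nodes are free, we copy the port to every position.
\item If exactly one node $w$ is free, we build the profile of the port. If the chord lies in a quiet face, this profile is an affine map. We add its two lines to the interval by prefix sums over $J(w)$, and later add the accumulated affine map to the profile of $w$ at each position. Otherwise we add the profile to that of $w$ at every position of the interval.
\item If none of its nodes is free, we evaluate the port once and add the result to the interval.
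\end{itemize}
The remaining child is treated in the same way, as a single position.

By Property~\ref{prop:alive}, an open port causes work at an individual child only if it is alive in that child. Beyond the work already counted, a call therefore spends constant time on each of the following:
\begin{itemize}
\item[(1)] an open port;
\item[(2)] a pair of an open port and a child in which it is alive;
\item[(3)] a pair of a node and a child in which that node becomes fixed and its profile returns a non-empty list.
\end{itemize}

\emph{The running time.} If a port is open, the projection of the box to its separator is full-dimensional. So the port is alive in the box, and also in $Q$.

We claim that an open port with no chain node is alive in at least two of the $Q_j$. Fix $j$. The set $Q\setminus Q_j$ arises from $Q$ by fixing $p_{v_j}-p_{v_{j+1}}$, where $v_0$ and $v_{q+1}$ stand for node $0$. All potential differences together form a unimodular system, so Property~\ref{prop:alive} applies to $Q\setminus Q_j$. Every free node $w$ of the port is free in some $Q_i$ with $i\ne j$, since $|J(w)|\ge2$. So the unit direction of $w$ is a direction of the affine hull of $Q\setminus Q_j$. The projection of this set is thus full-dimensional, and the port is alive in it. As $j$ was arbitrary, the claim follows.

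Now let port $\theta$ fire at $A_\theta$ points of $X_t$. The calls in which it is alive form a subtree of the recursion tree with $A_\theta$ leaves. Call an edge of this subtree a \emph{drop} if the number of free nodes of $\theta$ decreases along it. Each root-to-leaf path has at most three drops, so there are at most $3A_\theta$ drops. At most $2A_\theta$ edges leave branching nodes of the subtree.

By the claim, a call in which $\theta$ is open is a branching node, or its only outgoing edge is a drop. So $\theta$ causes $\Oh(A_\theta)$ items of kinds (1) and (2). Each item of kind (3) is a drop for a port in its list, and different items give different pairs of a port and a drop. Since $\sum_\theta A_\theta=\sum_ya(y)$, the total time is $\poly+\Oh(W_t)$.
\end{proof}

\subsection{Assembling the solutions}

\begin{lem}\label{lem:count}
We have $\sum_tW_t\le16F$.
\end{lem}
\begin{proof}
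Write $\alpha_+=\max\{\alpha,0\}$. For integers $n_1,\dots,n_a\ge2$, expanding $\prod_i(1+(n_i-1))$ gives
\[\prod_in_i\ge1+\sum_i(n_i-1)+(a-1)_+.\]
Apply this to $|Y_t|=\sum_{y\in X_t}\prod_\theta n_\theta(\pi_\theta(y))$. Every point of $Z_\theta$ occurs as some $\pi_\theta(y)$, so
\[|Y_t|-|Z_t|\ \ge\ |X_t|-|Z_t|+\sum_{y\in X_t}(a(y)-1)_++\sum_\theta\bigl(|Y_\theta|-|Z_\theta|\bigr).\]
Summing over the tree yields
\begin{equation}\label{eq:count}
F-1\ \ge\ \sum_t\Bigl(|X_t|-|Z_t|+\sum_{y\in X_t}(a(y)-1)_+\Bigr).
\end{equation}

Next apply Lemma~\ref{lem:polygon}(b) to the polytope of $B_t$ and the separator $S_t$. As $\rank B_t>\rank S_t$, every full-dimensional cell of $H_t$ has a vertex with two preimages in $X_t$. Every point of $Z_t$ lies in such a cell, and a point shares cells with at most seven points, including itself. Hence $|Z_t|\le7(|X_t|-|Z_t|)$, that is, $|X_t|\le8(|X_t|-|Z_t|)$. Since $1+a\le2+(a-1)_+$, the lemma follows from~\eqref{eq:count}.
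\end{proof}

We can now prove the main result.

\begin{thm}\label{thm:tu}
Let $A$ be a totally unimodular $n\times m$ matrix, let $b,l,u$ be finite integer vectors, and let $c$ be rational. A listing of all $F$ optimal solutions of~\eqref{eq:ip} can be computed deterministically in $\Oh(F)+\poly(n+m)$ time.
\end{thm}
\begin{proof}
Compute all records. By Lemmas~\ref{lem:bag} and~\ref{lem:count}, this takes $\poly+\Oh(F)$ time.

\emph{Buckets.} We need $\pi_t(y)$ for each record of bag $t$. To obtain it, treat the members of $S_t$ as up to three extra coordinates of the bag, evaluate them on all lines of the bag, and afterwards redefine their unit lines as zero. The set $Z_t$ consists of consecutive non-empty rows, each of which is an interval. It can thus be indexed by an array of size $\Oh(|Z_t|)$ with constant-time access. We distribute the records into buckets $(t,z)$ according to $z=\pi_t(y)$.

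\emph{A circuit.} Working upwards in the tree, we describe the extensions of each record and each bucket to the subtree by a line, the \emph{offset}, and at most one \emph{gate}. The gate stands for the choices that remain, and it is absent exactly when the extension is unique.
\begin{itemize}
\item The offset of a record is its line plus the offsets of the buckets in its list. Each of these buckets has a gate, because its port fires. If there is one such gate, it is the gate of the record. If there are several, we join them by binary \emph{product gates}.
\item A bucket with one record takes over the offset and the gate of that record. A larger bucket has offset zero and a new \emph{union gate}, whose inputs are its records.
\end{itemize}
This takes $\Oh(\sum_tW_t)$ time, and every gate stands for at least two extensions.

\emph{Expansion.} The procedure $\mathrm{Expand}(\Gamma,h)$ returns one line for each extension of the gate $\Gamma$, with $h$ added. At a union gate it runs through the inputs and adds the offset of each to $h$. It returns the new line if the input has no gate, and otherwise expands that gate with the new line. At a product of $\Gamma_1$ and $\Gamma_2$, it calls $\mathrm{Expand}(\Gamma_2,h')$ for every $h'$ returned by $\mathrm{Expand}(\Gamma_1,h)$. Lines are returned by appending them to a list supplied by the caller. We expand the gate of the root bucket with $x^0$ plus the offset of that bucket. By the description of the sets $Y_t$, this returns every optimal solution exactly once.

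We show by induction that a gate with $\nu$ extensions costs at most $4\nu-5$ steps, counting calls and inputs. An input of a union gate with $\nu_i$ extensions costs at most $4\nu_i-3$, also when $\nu_i=1$. There are at least two inputs, so the gate costs at most $1+4\nu-6$. A product with $\nu=\nu_1\nu_2$ costs at most
\[1+(4\nu_1-5)+\nu_1(4\nu_2-5)=4\nu-4-\nu_1.\]
So the expansion takes $\Oh(F)$ time.

\emph{Writing out.} Omitting additions of zero, each reported line is an addition tree whose leaves are $x^0$ and the lines of records from distinct bags. We tag these lines with their records, so that they are found in $\Oh(m)$ time. From each such record we recover the point of its bag by Lemma~\ref{lem:bag}. For each port that does not fire there, we evaluate the explicit map $\varphi_\theta$ on the coordinates assigned to its subtree. By Lemma~\ref{lem:tree}(i), all this takes $\Oh(m)$ time.
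\end{proof}

\section{Bounds on the delay and the space}\label{sec:delay}

The algorithms above keep the whole listing in memory. We now apply them to blocks of polynomial size.

\begin{thm}\label{thm:delay}
Under the assumptions of Theorem~\ref{thm:tu}, handles of all optimal solutions can be produced with $\Oh(1)$ worst-case delay and in $\poly(n+m)$ space, after $\poly(n+m)$ preprocessing. The current solution can be written out in $\Oh(m)$ time. The values of any fixed number of linear functions, given in advance, can be reported with each handle within the same bounds.
\end{thm}
\begin{proof}
After fixing the optimal face, a \emph{task} is a non-empty set of solutions obtained by tightening bounds. There are a constant $C$ and a polynomial $T\ge1$ such that Theorem~\ref{thm:tu} lists a task with $F'$ solutions in at most $C(F'+T)$ steps. We let $T$ also bound the time needed to find the ranges of all variables. Choose a polynomially bounded $N$ with $N\ge(D+1)T$, where $D=m(\lceil\log_2N\rceil+2)$.

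We keep a stack of tasks, initially holding the whole problem. A \emph{round} pops a task. If it is a single solution, the round emits it. Otherwise the round chooses a variable that takes $r\ge2$ values. It divides the task into a lower part, with the $\min\{N,\lfloor r/2\rfloor\}$ smallest values, and an upper part. It then runs Theorem~\ref{thm:tu} on both parts alternately, for at most $C(N+T)$ steps each.
\begin{itemize}
\item As soon as one computation finishes, the round emits that listing and pushes the other part.
\item If neither finishes, the round \emph{fails}. Both parts then have more than $N$ solutions, and we push first the upper and then the lower part.
\end{itemize}
Every round takes $\Oh(N)$ time and emits $\Oh(N)$ solutions. A round that emits $e\ge1$ solutions takes $\Oh(e+T)$ time.

Call a dividing round \emph{wide} if $r\ge2N$, and \emph{narrow} otherwise. In a wide round both parts have at least $N$ solutions, since every integer in the range is attained. Along a sequence of nested tasks, each variable is divided in at most $\lceil\log_2N\rceil+1$ narrow rounds. For each variable, the sequence enters the lower part of a wide round at most once. So the stack never holds more than $D+1$ tasks.

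Group consecutive rounds into \emph{runs}, ending a run at each failure and at each task that is a single solution. The first kind of run raises the stack height by one, and the second kind lowers it by one. Every run except the very first starts with a task of more than $N$ solutions, and a run of the second kind emits all of them.

Consider any sequence of consecutive rounds that emits $e$ solutions. At most $e/N+1$ runs of the second kind end in it. By the bound on the stack, it meets $\Oh(e/N+D)$ runs altogether. In one run, the narrow rounds and the last round cost $\Oh((D+1)T+N)=\Oh(N)$ beyond a constant per emitted solution. Every other round is wide and emits at least $N\ge T$ solutions. So the sequence takes $\Oh(e+DN)$ time.

Finally, group the rounds into \emph{phases}, ending a phase as soon as it has emitted at least $DN$ solutions. Every phase, including the last, takes $\Oh(DN)$ time and space. This includes evaluating the given linear functions on its lines. The first phase is the preprocessing. While the handles of one phase are output, we compute the next phase, using a constant number of steps per handle. Only two phases and the stack are stored at any time.
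\end{proof}

\section{Conclusion}

With implicit output and unit-cost arithmetic, all optimal integer flows can be listed in $\Oh(F+m+n)$ time from an optimal flow and optimal reduced costs. After polynomial preprocessing, constant time per solution, and even constant delay in polynomial space, is possible for every bounded integer program with a totally unimodular matrix.

We have not tried to optimize the polynomials in Theorems~\ref{thm:tu} and~\ref{thm:delay}. Our arguments use the fact that the optimal solutions are the integer points of a face. They therefore do not apply to the $K$ best solutions, and we leave open whether those can be listed equally fast.

\appendix
\section{Appendix}

We prove Lemma~\ref{lem:tree}. The language of unimodular systems follows Danilov and Grishukhin~\cite{DG}. Keeping each separator within single pieces is an idea of Dinitz and Kortsarz~\cite{DK}, and the reduction to nodes of degree three is used by Aprile and Fiorini~\cite{AF}.

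\begin{lem}\label{lem:glue}
Let $R_1,R_2$ be unimodular systems whose spans $V_1,V_2$ meet in $W=\spn S$, where $S\subseteq R_1\cap R_2$ is a separator. Then $R_1\cup R_2$ is unimodular, and each of its triangles lies in $R_1$ or in $R_2$.
\end{lem}
\begin{proof}
Let $C_1\mathbin{\dot\cup}C_2$, with $C_i\subseteq R_i$, be a basis of $V_1+V_2$, and put $U_i=\spn C_i$. If $v\in V_1$ is written as $u_1+u_2$ with $u_i\in U_i$, then $u_2\in W$. Hence
\[V_1=U_1\oplus(U_2\cap W),\]
and symmetrically for $V_2$.

Each $U_i\cap W$ is spanned by members of $S$. Otherwise $S$ is a triangle and $U_i\cap W$ is a line containing none of its members. Modulo $U_i$, the three members are then non-zero and parallel. By the unimodularity of $R_i$ they are equal up to sign, so they cannot sum to zero.

Choose a basis $S'\subseteq S$ of $U_2\cap W$. It is generated over $\Z$ by $C_2$. The set $C_1\cup S'\subseteq R_1$ is a basis of $V_1$, and so generates $R_1$. Thus $C_1\cup C_2$ generates $R_1$, and by symmetry $R_2$.

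Two members of a triangle lie in the same system, say $R_1$. If the third lies in $R_2$, then it lies in $W$. A unimodular system of rank one or two has at most one or three members, respectively. So the third member belongs to $S\subseteq R_1$.
\end{proof}

We use two classical facts.
\begin{itemize}
\item Every regular matroid is built by $1$-, $2$- and $3$-sums from graphic matroids, cographic matroids and copies of the ten-element matroid $R_{10}$~\cite{Seymour}. Such a construction, with the graphs, can be found in polynomial time~\cite{Truemper}; see also~\cite[Theorem~1]{FGLS}. In these sums, the two summands share nothing, one non-loop element, or a three-element circuit. The shared set contains no cocircuit of either summand, and both summands have fewer elements than the sum.
\item Two unimodular representations of the same matroid differ only by signs and a linear isomorphism, which can be computed in polynomial time. This is Camion's uniqueness of totally unimodular signings; see~\cite{Truemper}.
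\end{itemize}

\begin{proof}[Proof of Lemma~\ref{lem:tree}]
Decompose the matroid of $R$. The two summands of a sum are smaller than the sum and together have at most six more elements. By induction, a matroid with $k\ge7$ elements has $\Oh(k-6)$ basic pieces. So the pieces have $\Oh(m)$ elements in total.

We work upwards through the sums. For each matroid we construct a tree of bags whose union is unimodular and is spanned by a representation of that matroid contained in it. The tree satisfies the condition on spans in (ii), and every triangle of the union lies within a bag. Parallel elements are identified throughout.

Given such trees for two summands, identify their two copies of the shared separator $S$, and place the spans so that they meet only in $\spn S$. On each side some bag contains $S$, and we join two such bags by an edge. By Lemma~\ref{lem:glue}, the union is unimodular and each of its triangles lies within a bag. The old edges keep the condition on spans, because the new side meets the old span only in $\spn S$, which lies on one side of each old edge. Modulo $2$, the dependencies of the union are the sums of dependencies of the two sides. So the unshared elements represent the matroid sum. They span the union, since $S$ contains no cocircuit.

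A graphic piece or a copy of $R_{10}$ is a single bag. For a cographic piece we may take the graph connected. It has no bridge, and identifying parallel elements makes it $3$-edge-connected. Its triangles are then its cuts with three arcs. If such a cut has at least two nodes on each side, contract each side in turn. The circulations of the graph are the pairs of circulations of the two smaller graphs that agree on the cut. So the system is glued from two smaller cographic systems as above, and we recurse. The number of nodes minus two is additive under this operation, so there are only linearly many such steps. In the end, every triangle of a bag is the cut around one node. Moving each loop to a new node of its own gives (iv).

By uniqueness, we may identify the representation at the top with $R$. This gives (i). Root the tree arbitrarily, which gives (ii).

It remains to obtain (iii). If $\rank B_t=\rank S_t$, then $B_t=S_t$ lies in the bag of the parent. We delete $t$ and attach its children to its parent. Afterwards, whenever two children of a node have the same triangle as their separator, we make one a child of the other. This increases the sum of the depths, so it happens polynomially often. Both operations preserve (i), (ii) and (iv), and the second changes no bag or separator.
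\end{proof}

\end{document}
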